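\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tf}{\widetilde f}

\begin{document}

\title{\bf Oscillation and a sharp iteration bound for the smoothing gradient method for stochastic absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the convergence theory of the smoothing gradient method of Du, Sun, Niu and Zhang for the equations $A(\omega)x-|x|=b(\omega)$ can be improved. Suppose that the data have finite second moments and that the expected residual has bounded level sets. For a fixed equation and starting point, we show that the method reaches gradient tolerance $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations, and in $o(\varepsilon^{-3/2})$ iterations if its iterates converge. They do converge when $\lambda_{\min}(E[A^TA])>1$. We then show that the exponent $3/2$ and the threshold $1$ are sharp. For every choice of the parameters of the method, we construct an equation in $14$ variables with bounded level sets and $\lambda_{\min}(E[A^TA])=1$. From an open set of starting points, its iterates travel forever between two stationary points, and the number of iterations has exact order $\varepsilon^{-3/2}$. Moreover, the smoothed gradients do not tend to zero along the whole sequence.
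\end{abstract}

\section{Introduction}

Let $A(\omega)\in\R^{n\times n}$ and $b(\omega)\in\R^n$ be random data with finite second moments on a probability space. The stochastic absolute value equations (SAVE) of Du, Sun, Niu and Zhang \cite{du} are
\begin{equation}\label{save}
\phi(x,\omega):=A(\omega)x-|x|-b(\omega)=0,
\end{equation}
where the absolute value is taken in each component. They extend the deterministic absolute value equations \cite{mm,survey}. Following the expected residual minimization approach of \cite{cf}, the paper \cite{du} minimizes $F(x)=E\|\phi(x,\omega)\|^2$. It does so by taking Armijo gradient steps on
\begin{equation}\label{smooth}
\tf(x,\mu)=E\|A(\omega)x-\psi(x,\mu)-b(\omega)\|^2,\qquad \psi_j(x,\mu)=\sqrt{x_j^2+\mu},
\end{equation}
with $E$ replaced by a sample average, and by reducing $\mu$ whenever the gradient is small. Smoothing gradient methods of this type go back to \cite{zc,chen}. Their standard theory gives stationarity along a subsequence. The analysis in \cite{du} neither bounds the number of iterations nor decides whether the iterates converge.

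There are good reasons to expect convergence. The function $F$ is piecewise quadratic, $\tf$ is semialgebraic in $(x,\mu)$, and bounded descent sequences for one fixed analytic or semialgebraic function converge under standard conditions \cite{ama,abs,josz}. Recently, convergence of the whole sequence was also proved for some variable smoothing methods under Kurdyka--{\L}ojasiewicz assumptions \cite{xlp,tao2}. On the negative side, nonconvergent examples are known for subgradient and mini-batch methods \cite{rz,kong}. Closest to our subject are the counterexamples of Tao \cite{tao1} for a single-loop variable smoothing splitting method for fractional programs. These works treat other algorithms. In the method of \cite{du}, each smoothed problem is solved by monotone descent, and the smoothing parameters of successive problems decrease geometrically. Iteration bounds for other smoothing schemes can be found in \cite{bc,bw}, and sharp examples for steepest descent on smooth functions in \cite{cgt}. For the method of \cite{du}, the usual descent count gives $O(\varepsilon^{-5/2})$ iterations for tolerance $\varepsilon$.

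In this paper, we answer both questions for equations whose expected residual has bounded level sets. The iterates converge if $\lambda_{\min}(E[A^TA])>1$, and they can oscillate forever if $\lambda_{\min}(E[A^TA])=1$. For a fixed equation and starting point, the worst possible growth of the number of iterations is exactly $\varepsilon^{-3/2}$. The two answers are linked, because only a nonconvergent sequence can attain this growth. A single example, which depends on the parameters of the method but not on $\varepsilon$, proves both sharpness statements. It also shows that the limit $\|\nabla_x\tf(x_{k+1},\mu_k)\|\to0$ stated in \cite[Theorem 4.1]{du} can fail along the whole sequence.

The paper is arranged in the following way. In Section 2, we recall the method and prove the convergence theorem and the upper bound. In Section 3, we construct the example and prove that its iterates oscillate. In Section 4, we prove the matching lower bound. Section 5 contains some conclusions.

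\section{The smoothing gradient method}

In this section, we prove the positive results. The probability measure is arbitrary, so sample averages are included. Sample weights that do not sum to one multiply $\tf$ by a positive constant, which does not affect the arguments of this section.

\begin{assum}\label{ass}
$E\|A(\omega)\|^2<\infty$, $E\|b(\omega)\|^2<\infty$, and all level sets of $F$ are bounded.
\end{assum}

\medskip
\noindent{\bf Algorithm 1} (Smoothing gradient method \cite{du}).
\begin{description}
\item[Step 0] Choose $x_0\in\R^n$, $\mu_0>0$ and $\rho,\delta,\sigma,\gamma\in(0,1)$. Put $k=0$.
\item[Step 1] Compute $g_k=\nabla_x\tf(x_k,\mu_k)$.
\item[Step 2] Put $x_{k+1}=x_k-\alpha_kg_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
\begin{equation}\label{armijo}
\tf(x_k-\alpha g_k,\mu_k)\le\tf(x_k,\mu_k)-\delta\alpha\|g_k\|^2.
\end{equation}
\item[Step 3] Put $\mu_{k+1}=\mu_k$ if $\|g_k\|\ge\gamma\mu_k$, and $\mu_{k+1}=\sigma\mu_k$ otherwise. Increase $k$ by one and go to Step 1.
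\end{description}

In \cite{du} the method stops when $\|g_k\|\le\varepsilon$. We let it run forever and study
$$T(\varepsilon)=\min\{k:\|g_k\|\le\varepsilon\}.$$
The iterations with $\mu_k=\sigma^i\mu_0$ form \emph{stage} $i$. We call $x$ \emph{stationary} if
\begin{equation}\label{stat}
E[(A(\omega)-\Lambda)^T\phi(x,\omega)]=0
\end{equation}
for some diagonal matrix $\Lambda$ with entries in $[-1,1]$ and with $\Lambda_{jj}={\rm sign}(x_j)$ whenever $x_j\ne0$. This is Clarke stationarity for $F$.

\begin{lemma}\label{basic}
Under Assumption \ref{ass}, the sequences $\{x_k\}$ and $\{g_k\}$ are bounded, $\sum_k\alpha_k\|g_k\|^2<\infty$, and $\alpha_k\ge c\sqrt{\mu_k}$ for some $c>0$. Every stage is finite.
\end{lemma}

\begin{proof}
For $\mu\ge\mu'\ge0$, we have $\|\psi(x,\mu)-\psi(x,\mu')\|\le\sqrt{n\mu}-\sqrt{n\mu'}$. Put $v_k=\tf(x_k,\mu_k)^{1/2}+\sqrt{n\mu_k}$. The triangle inequality in $L^2$ and (\ref{armijo}) show that $v_k$ is nonincreasing, that $F(x_k)^{1/2}\le v_k$, and that
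$$v_k-v_{k+1}\ge\tf(x_k,\mu_k)^{1/2}-\tf(x_{k+1},\mu_k)^{1/2}\ge\frac{\delta\alpha_k\|g_k\|^2}{2v_0}.$$
So $\{x_k\}$ is bounded and the series converges.

The function $\tf$ is a quadratic polynomial in $(x,\psi)$, and the first two derivatives of $\psi_j$ in $x_j$ are bounded by $1$ and $\mu^{-1/2}$. Hence, on bounded sets and for $\mu\le\mu_0$, the gradient of $\tf$ is bounded and its Hessian is $O(\mu^{-1/2})$. All trial points lie in a bounded set, so Taylor's formula gives $\alpha_k\ge c\sqrt{\mu_k}$. In an infinite stage, the terms of the series would be bounded away from zero.
\end{proof}

\begin{theorem}\label{conv}
Under Assumption \ref{ass}, every accumulation point of $\{x_k\}$ is stationary. If also $\lambda_{\min}(E[A^TA])>1$, then $\{x_k\}$ converges.
\end{theorem}

\begin{proof}
Suppose that $\bar x$ is not stationary. Then there are $c,r>0$ such that $\|\nabla_x\tf(x,\mu)\|\ge c$ for $\|x-\bar x\|\le2r$ and $0<\mu\le r$. Otherwise, a limit of Jacobians of $\psi$ would give a matrix $\Lambda$ satisfying (\ref{stat}) at $\bar x$. So the last iterate of every sufficiently late stage is at distance more than $2r$ from $\bar x$. If $\bar x$ were an accumulation point, the iterates would pass infinitely often from distance at most $r$ to distance more than $2r$. Each late passage adds at least $cr$ to $\sum\|g_k\|\|x_{k+1}-x_k\|=\sum\alpha_k\|g_k\|^2$. This contradicts Lemma \ref{basic}.

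Now let $x,x'$ be stationary with the same sign vector in $\{-1,0,1\}^n$. Put $d=x-x'$ and $S={\rm diag}({\rm sign}(x))$. Then $\phi(x,\omega)-\phi(x',\omega)=(A(\omega)-S)d$, and $\Lambda d=Sd$ for the matrices $\Lambda$ of both points. Multiplying the two equations (\ref{stat}) by $d^T$ and subtracting, we get $E\|(A-S)d\|^2=0$. Thus $E\|Ad\|^2=\|d\|^2$, and the eigenvalue condition forces $d=0$. So there are at most $3^n$ stationary points. Since $\|x_{k+1}-x_k\|^2\le\alpha_k\|g_k\|^2\to0$, the accumulation set of the bounded sequence $\{x_k\}$ is connected. Hence it is a single point.
\end{proof}

To count iterations, we need a version of Yomdin's quantitative Sard theorem \cite{yomdin} that is uniform in $\mu$. Its proof is the selection argument familiar from \cite{kurdyka}.

\begin{lemma}\label{sard}
There is an integer $N$ with the following property. For all $\mu,\tau>0$ and every axis-parallel cube $\mathcal C$ of side $\Delta$, the set
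$$\{\tf(x,\mu):x\in\mathcal C,\ \|\nabla_x\tf(x,\mu)\|\le\tau\}$$
is a union of at most $N$ points and intervals, each of length at most $n\Delta\tau$.
\end{lemma}

\begin{proof}
Describe $\mathcal C$ by its center and side. The conditions $x\in\mathcal C$, $\|\nabla_x\tf(x,\mu)\|\le\tau$ and $\tf(x,\mu)=v$ are semialgebraic in $(\mu,\tau,\mathcal C,v,x)$. By definable choice \cite[Chapter 6]{vdd}, there is a semialgebraic map $X(\mu,\tau,\mathcal C,v)$ that selects such an $x$ whenever one exists. Apply $C^1$ cell decomposition \cite[Chapter 7]{vdd}, with $v$ as the last variable. It splits the set in the lemma into at most $N$ points and open intervals, where $N$ is independent of $(\mu,\tau,\mathcal C)$, such that on each interval every $X_j$ is $C^1$ and monotone in $v$. Differentiating $\tf(X,\mu)=v$ gives $1\le\tau\sum_j|\partial X_j/\partial v|$. Integration over the interval bounds its length by $n\Delta\tau$.
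\end{proof}

\begin{theorem}\label{upper}
Fix a SAVE satisfying Assumption \ref{ass}, the starting point and the parameters. Then $T(\varepsilon)=O(\varepsilon^{-3/2})$ as $\varepsilon\to0$. If $\{x_k\}$ converges, then $T(\varepsilon)=o(\varepsilon^{-3/2})$.
\end{theorem}

\begin{proof}
Let $\mu=\sigma^i\mu_0$, and let $\Delta_i$ be the side of a smallest axis-parallel cube containing the iterates of stage $i$. Consider the iterations of this stage with $\tau\le\|g_k\|<2\tau$. By (\ref{armijo}) and Lemma \ref{basic}, their values $\tf(x_k,\mu)$ are separated by at least $\delta c\sqrt\mu\,\tau^2$. By Lemma \ref{sard}, their number is at most
$$N\Big(1+\frac{2n\Delta_i}{\delta c\sqrt\mu\,\tau}\Big).$$
The gradients are bounded, and $\|g_k\|\ge\gamma\mu$ except in the last iteration of the stage. Summing over $\tau=2^j\gamma\mu$, we find that stage $i$ has $O(1+i+\Delta_i\sigma^{-3i/2})$ iterations. The test $\|g_k\|\le\varepsilon$ is met by the end of the first stage with $\gamma\mu\le\varepsilon$. The numbers $\Delta_i$ are bounded, and they tend to zero if $\{x_k\}$ converges. Summing over the stages proves both statements.
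\end{proof}

\section{An oscillating example}

In this section, we show that the eigenvalue condition of Theorem \ref{conv} is sharp. The idea is as follows. When $E[A]=I$, smoothing acts inside the positive orthant like a sum of terms $\mu/x_j$, with coefficients of either sign. We let $F$ be constant on a polygon and use these terms to build a potential on it. The potential has a well at distance of order $\mu^{1/3}$ from each of two vertices. When $\mu$ is reduced, the well that holds the iterate moves. The iterate is left on a slope that leads to the other well.

Fix $\mu_0>0$ and $\rho,\delta,\sigma,\gamma\in(0,1)$, and put
$$\lambda=\sigma^{-1/3},\qquad \ell=\frac{9\lambda}{\lambda-1},\qquad \kappa=\frac{1-\delta}{40},\qquad B=\frac{\sqrt{\rho\mu_0}}2,$$
$$\bar t=\sqrt{\rho^{-1/12}-1},\qquad t_*=\frac{\sqrt\sigma\,\bar t}2,\qquad \chi=\frac{t_*}{\sqrt{1+t_*^2}}.$$
Three more positive constants will be chosen in this order: $h$ small, then $\eta$ small, then $R$ large. In this section, $C$ denotes constants that depend only on $\sigma$ and $h$.

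Let $\one\in\R^6$ be the vector of ones, $a=(-2,-1,0,1,2,0)$ and $\bar a=(0,0,0,0,0,1)$. Put
$$P(\theta)=\theta^4-38\theta^2+120\theta,\qquad P_h(\theta)=\frac{P(\theta)}{(1-h^2\theta^2)(1-4h^2\theta^2)}.$$
By partial fractions, there is $\beta\in\R^6$, with $\beta_6=-925/(2h)$, such that
\begin{equation}\label{pf}
\sum_{j=1}^6\frac{\beta_j}{1+h(a_j\theta+\bar a_jv)}=P_h(\theta)+\frac{925\,v}{2(1+hv)}
\end{equation}
identically in $\theta$ and $v$. The three vectors
$$d_y=(\one,-\one),\qquad d_z=h(a,-a),\qquad d=h(\bar a-\ell a,\ \bar a-\ell a)$$
in $\R^{12}$ are orthogonal, with $\|d_y\|^2=12$ and $\|d_z\|^2=20h^2$. We take $h$ so small that $\lambda\|d\|\le1/100$, which implies $h\ell\le1/400$. Every $p=(p^1,p^2)\in\R^6\times\R^6$ can be written uniquely as
\begin{equation}\label{coord}
p=(0,\one)+yd_y+zd_z+w,\qquad w\perp d_y,d_z.
\end{equation}

\begin{example}\label{ex}
Let $n=14$ and write $x=(Ru,Rp,s)$ with $u,s\in\R$ and $p\in\R^{12}$. The function
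$$Q(x)=\frac{\kappa R^2}2\big(u^2+\|w-ud\|^2\big)+\big(s+(1-\chi)B\big)^2$$
is a sum of $14$ squares of affine functions. So $Q(x)=\|Mx-b'\|^2$ with $M\in\R^{14\times14}$ and $b'\in\R^{14}$. Put
$$\hat\beta=(\hat\beta_0,\dots,\hat\beta_{12})=(1,\eta\beta,\eta\beta),\qquad \bar b=(\kappa R^{5/2}\hat\beta,\ B).$$
Consider SAVE (\ref{save}) with
$$A(\omega)=I+\zeta(\omega)M,\qquad b(\omega)=\bar b+\zeta(\omega)b',$$
where $\zeta$ is any random variable with mean $0$ and variance $1$.
\end{example}

For instance, $\zeta$ can be an affine function of a variable $\omega$ that is uniform on $[0,1]$ or on a finite sample with at least two distinct points. With $e_\mu(t)=\sqrt{t^2+\mu}-t$, we have
\begin{equation}\label{split}
\tf(x,\mu)=\sum_{j=1}^{14}(e_\mu(x_j)+\bar b_j)^2+Q(x).
\end{equation}
On a level set of $F=\tf(\cdot,0)$, the variables $u,w,s$ are bounded and $p$ is bounded below. Since $p^1+p^2=\one+w^1+w^2$, the vector $p$ is bounded. So Assumption \ref{ass} holds. Moreover, $E[A^TA]=I+M^TM$ and $M(0,d_y,0)=0$, so $\lambda_{\min}(E[A^TA])=1$.

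We first collect the properties of $P$ that drive the motion. Put $K(\theta)=P(\theta)+\theta P'(\theta)$. Let $\mathcal T$ be the compact set of all $(t_1,t_2,m,v)$ with
$$t_1,t_2\in[0,1],\qquad \max\{t_1,t_2\}=1,\qquad m\in[5/2,11/2],\qquad v\in[0,4].$$
On $\mathcal T$, define
$$Y=-t_1^2K(mt_1)+t_2^2K(-mt_2)-925v(t_1^3-t_2^3),\qquad Z=t_1^2P'(mt_1)-t_2^2P'(-mt_2).$$

\begin{lemma}\label{poly}
The following statements hold on $\mathcal T$.
\begin{enumerate}
\item[(i)] $Z<0$ if $m=5/2$, and $Z>0$ if $m=11/2$.
\item[(ii)] $Y<0$ if $v=0$ or $t_2=0$. If $t_1=0$ and $v\ge3$, then $Y>0$.
\item[(iii)] The only point with $Y=Z=vt_1t_2=0$ is $(t_1,t_2,m,v)=(0,1,5,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $P'(\theta)=4(\theta+5)(\theta-2)(\theta-3)$. With $S(\theta)=\theta^2P'(\theta)/4$, we get $m^2Z/4=S(mt_1)-S(-mt_2)$. The factorization gives
$$0\le S\le1040\ \text{ on }[-5,0],\qquad 0\le S\le120\ \text{ on }[0,2],\qquad -18\le S\le0\ \text{ on }[2,3].$$
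For the first bound, use $\theta^2(\theta+5)\le500/27$ and $(\theta-2)(\theta-3)\le56$. Also, $S\le0$ for $\theta\le-5$, $S\ge0$ for $\theta\ge3$, and
$$S(5/2)<0,\qquad S(-5/2)>380,\qquad S(11/2)>2700,\qquad S(-11/2)<-900.$$
These inequalities prove (i) in each of the cases $t_1=1$ and $t_2=1$.

Next, $K(\theta)=\theta(5\theta^3-114\theta+240)$. The cubic factor is positive at $-11/2$, and its critical values $240\pm76\sqrt{7.6}$ lie in $(30,450)$. So $K(\theta)$ has the sign of $\theta$ for $|\theta|\le11/2$, and $K>-2475$ on $[-11/2,0]$. Since $3\cdot925>2475$, we obtain (ii).

By (ii), a point as in (iii) has $t_1=0$ and $t_2=1$. Then $Z=-P'(-m)=0$ gives $m=5$. Since $K(-5)=-925$, the equation $Y=0$ gives $v=1$.
\end{proof}

Next, we rescale the iteration. Fix $\mu\in(0,\mu_0]$ and put $\nu=(\mu/\sqrt R)^{1/3}$. By (\ref{split}), $\tf=f_1+f_2$, where $f_2$ collects the two terms containing $s$, and $f_1=\kappa R^2V(u,p)$ with
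$$V=\Phi(u,w)+U(p),\qquad \Phi=\varphi_0(u)+\tfrac12u^2+\tfrac12\|w-ud\|^2,\qquad U=\sum_{j=1}^{12}\varphi_j(p_j),$$
$$\varphi_j(t)=\frac{(e_\mu(Rt)+\kappa R^{5/2}\hat\beta_j)^2}{\kappa R^2}.$$
Let $t\ge\nu/10$ and $X=Rt$. Then $\mu/X^2\le100\nu R^{-3/2}$. Hence, as $R\to\infty$, uniformly in such $t$ and in $\mu\le\mu_0$,
$$e_\mu'(X)=-\frac{\mu}{2X^2}(1+o(1)),\qquad e_\mu''(X)=\frac{\mu}{X^3}(1+o(1)).$$
Also, $0\le e_\mu(X)\le\sqrt{\mu_0}$ and $e_\mu'(X)^2\le e_\mu(X)e_\mu''(X)$. So, for $R$ large, we have $\nu\le\eta$, $1/(\kappa\sqrt R)\le\eta^2$ and
\begin{equation}\label{barrier}
\Big|\frac{t^2\varphi_j'(t)}{\nu^3}+\hat\beta_j\Big|\le\eta^2,\qquad
\Big|\frac{t^3\varphi_j''(t)}{2\nu^3}-\hat\beta_j\Big|\le\eta^2\qquad(t\ge\nu/10,\ 0\le j\le12).
\end{equation}
These are all the requirements on $R$. For $\eta$ small, it follows that on the convex set $\mathcal B=\{(u,p):u\ge\nu/2,\ \min_jp_j\ge\nu/10\}$ we have $0\le\varphi_0''(u)\le17$ and
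\begin{equation}\label{hess}
\tfrac12I\preceq\nabla^2\Phi\preceq19I,\qquad \|\nabla^2U\|\le1,\qquad \|\nabla U\|\le\frac{C\eta\nu^3}{\min_jp_j^2}.
\end{equation}
Here $\Phi$ is differentiated in $(u,w)$. In particular, $\|\nabla U\|\le C\eta\nu$ on $\mathcal B$.

Write $\xi=(u,p)$. Since $\nabla_xf_1=\kappa R\nabla V$, a gradient step in $x$ of size $\alpha\in(0,1]$ becomes $\xi^+=\xi-\tau\nabla V(\xi)$, where $\tau=\kappa\alpha\le1/40$. Let $\Pi$ be the orthogonal projection onto $\{d_y,d_z\}^\perp$. In the coordinates (\ref{coord}), the step is
\begin{equation}\label{step}
\begin{gathered}
y^+=y-\frac{\tau}{12}\,d_y^T\nabla U,\qquad z^+=z-\frac{\tau}{20h^2}\,d_z^T\nabla U,\\
(u^+,w^+)=(u,w)-\tau\nabla\Phi-\tau(0,\Pi\nabla U).
\end{gathered}
\end{equation}

For $0<y<1$, define
$$r_1=y,\quad r_2=1-y,\quad r=\min\{r_1,r_2\},\quad t_i=\frac r{r_i},\quad v=\frac\nu r,$$
$$\theta_1=\frac{z-\ell\nu}{r_1},\qquad \theta_2=\frac{-z-\ell\nu}{r_2},\qquad m=\max\{\theta_1,-\theta_2\}.$$
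The iterates will move in the channel
$$\mathcal D=\Big\{\xi:\ r\ge\frac\nu4,\quad \frac52\le m\le\frac{11}2,\quad \frac\nu2\le u\le2\lambda\nu,\quad \|w\|\le3\lambda\|d\|\nu\Big\}.$$
Each point of $\mathcal D$ determines a point $(t_1,t_2,m,v)\in\mathcal T$, and hence values of $Y$ and $Z$. We call $\xi\in\mathcal D$ \emph{settled} if $\|\nabla\Phi(u,w)\|\le\sqrt\eta\,\nu$.

\begin{lemma}\label{field}
Let $h$ and then $\eta$ be small enough. On $\mathcal D$, we have $|\theta_i|\le6$ and $p_j\ge r/2$, so $\mathcal D\subset\mathcal B$. At a settled point,
\begin{equation}\label{near}
\|(u,w)-(\nu,\nu d)\|\le4\sqrt\eta\,\nu,
\end{equation}
and, with an absolute constant $C_0$,
\begin{equation}\label{YZ}
(d_y^T\nabla U,\ d_z^T\nabla U)=\frac{\eta\nu^3}{r^2}(\hat Y,\hat Z),\qquad |\hat Y-Y|+|\hat Z-Z|\le C_0h+C\sqrt\eta.
\end{equation}
\end{lemma}

\begin{proof}
The definition of $m$ says that $z=\min\{mr_1+\ell\nu,\ mr_2-\ell\nu\}$. Thus $|z-mr|\le\ell\nu$. Since $\nu\le\eta$ is small, it also gives $\theta_1=m$ if $r_1\le1/4$, and $\theta_2=-m$ if $r_2\le1/4$. In all cases,
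\begin{equation}\label{theta}
|\theta_1-mt_1|\le8\ell\nu,\qquad |\theta_2+mt_2|\le8\ell\nu.
\end{equation}
So $|\theta_i|\le6$. Further, $2h|z|\le2h(6+4\ell)r\le r/40$ and $\|w\|\le0.12r$. Hence $p_j\ge r-2h|z|-\|w\|\ge r/2$.

By (\ref{barrier}), $\|\nabla\Phi(\nu,\nu d)\|\le\eta^2\nu$. The strong convexity in (\ref{hess}) now gives (\ref{near}).

Put $\hat p=p-w+\nu d$. This vector depends only on $(y,z)$, its entries are at least $r/2$, and $\hat p^i=r_i(\one+h\theta_ia)+h\nu\bar a$. By (\ref{pf}),
$$W(y,z):=\frac1\eta\sum_{j=1}^{12}\frac{\hat\beta_j}{\hat p_j}=\sum_{i=1}^2\Big(\frac{P_h(\theta_i)}{r_i}+\frac{925\,\nu}{2r_i(r_i+h\nu)}\Big).$$
From (\ref{barrier}), (\ref{near}) and $\nu\le4r$, we get $|\varphi_j'(p_j)+\nu^3\hat\beta_j/\hat p_j^2|\le C\eta^{3/2}\nu^3/r^2$ for $j\ge1$. So $(\hat Y,\hat Z)$ differs from $r^2\nabla W$ by at most $C\sqrt\eta$. Finally, $P_h-P$ and its derivative are $O(h)$ on $[-6,6]$, and $\nu/r_i\le4$. Therefore
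$$r^2W_y=-t_1^2K(\theta_1)+t_2^2K(\theta_2)-925v(t_1^3-t_2^3)+O(h),$$
$$r^2W_z=t_1^2P'(\theta_1)-t_2^2P'(\theta_2)+O(h),$$
with absolute constants. Together with (\ref{theta}), this proves (\ref{YZ}).
\end{proof}

Now we describe the two wells. Let $N_1(\mu)$ be the open set of all $\xi$ with
$$|y-\nu|<\frac\nu{10},\qquad |z-(\ell-5)\nu|<\frac\nu{10},\qquad \frac\nu2<u<2\nu,\qquad \|w\|<3\|d\|\nu.$$
Exchanging $p^1$ and $p^2$ is an isometry that preserves $V$ and replaces $(y,z)$ by $(1-y,-z)$. Let $N_2(\mu)$ be the image of $N_1(\mu)$ under this exchange. Note that replacing $\mu$ by $\mu/\sigma$ replaces $\nu$ by $\lambda\nu$.

\begin{lemma}\label{stage}
The constants $h,\eta,R$ can be chosen so that the following holds for every $\mu\in(0,\mu_0]$. Let $\xi_0\in N_1(\mu/\sigma)$ and $\xi_{k+1}=\xi_k-\tau_k\nabla V(\xi_k)$, where $\tau_k=\kappa\alpha_k$ and the step sizes $\alpha_k\in(0,1]$ are arbitrary. Then:
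\begin{enumerate}
\item[(i)] $\xi_k\in\mathcal D$ for all $k$;
\item[(ii)] if $\|\nabla_xf_1\|<\mu$ at $\xi_k$, then $\xi_k,\xi_{k+1}\in N_2(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with an observation. Suppose that $y$ and $z$ are within $\nu/10$ of $y_0$ and $z_0$. Since $(\ell-5)\lambda-\ell=4\lambda$, we have
$$|r_1-\lambda\nu|\le\lambda\nu/5,\qquad |z-\ell\nu-4\lambda\nu|\le\lambda\nu/5.$$
So $3<\theta_1\le21/4$ and $|\theta_2|\le C\nu$, and the conditions on $r$ and $m$ in $\mathcal D$ hold. In particular, $\xi_0\in\mathcal D$. To prove (i), assume that $\xi_0,\dots,\xi_k\in\mathcal D$, and consider the step from $\xi=\xi_k$.

\emph{The bounds on $u$ and $w$.} By (\ref{step}),
$$w^+=(1-\tau)w+\tau(ud-\Pi\nabla U),\qquad u^+=u-\tau(\varphi_0'(u)+u)+\tau d^T(w-ud).$$
For $\eta$ small, $\|ud\|+\|\nabla U\|\le3\lambda\|d\|\nu$, which gives the bound on $w^+$. The map $u\mapsto u-\tau(\varphi_0'(u)+u)$ is increasing for $u\ge\nu/2$. By (\ref{barrier}), $\varphi_0'(u)+u$ is at most $-\nu$ at $u=\nu/2$ and at least $\nu$ at $u=2\lambda\nu$. Since $|d^T(w-ud)|\le5\lambda\|d\|^2\nu\le\nu$, we get $u^+\in[\nu/2,2\lambda\nu]$.

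\emph{The initial phase.} Put $q_l=\nabla\Phi(u_l,w_l)$. By (\ref{step}), $q_{l+1}=q_l-\tau_lH_l\big(q_l+(0,\Pi\nabla U_l)\big)$, where $H_l$ is an average of Hessians of $\Phi$ and $\nabla U_l$ is the gradient of $U$ at $\xi_l$. By (\ref{hess}), $\|q_{l+1}\|\le(1-\tau_l/2)\|q_l\|+19\tau_l\|\nabla U_l\|$. Thus, for $j<k$,
\begin{equation}\label{contract}
\|q_k\|\le\exp\Big(-\frac12\sum_{j\le l<k}\tau_l\Big)\|q_j\|+38\max_{j\le l<k}\|\nabla U_l\|.
\end{equation}
We have $\|\nabla\Phi\|\le C\nu$ on $\mathcal D$. If $\sum_{l<k}\tau_l\ge2\ln(1/\eta)$, then $\|q_k\|\le C\eta\nu$, so $\xi_k$ is settled for $\eta$ small. Otherwise, up to index $k+1$, the variables $y$ and $z$ have moved by at most $C\eta\nu(2\ln(1/\eta)+1)\le\nu/10$. Then $\xi_{k+1}\in\mathcal D$ by the first observation.

\emph{A step from a settled point.} By Lemma \ref{poly} and compactness, there is an absolute constant $c_*\in(0,1)$ such that, on $\mathcal T$,
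$$Z\le-c_*\ \text{ if }m\le\tfrac52+c_*,\qquad Z\ge c_*\ \text{ if }m\ge\tfrac{11}2-c_*,$$
$$Y\le-c_*\ \text{ if }v\ge3,\ t_2\le c_*,\qquad Y\ge c_*\ \text{ if }v\ge3,\ t_1\le c_*.$$
Take $h$ and then $\eta$ so small that the error in (\ref{YZ}) is at most $c_*/2$. The increments $\Delta y$ and $\Delta z$ have size at most $C\eta\nu$. So $r\ge\nu/3$ implies $r^+\ge\nu/4$. If $r<\nu/3$, then $v>3$ and $\min\{t_1,t_2\}\le\nu\le c_*$. In this case, $y$ increases if $r=r_1$ and decreases if $r=r_2$. Thus $r^+\ge\nu/4$ again.

It remains to control $m$. We have
$$\theta_1^+-\theta_1=\frac{\Delta z-\theta_1\Delta y}{r_1^+},\qquad \theta_2-\theta_2^+=\frac{\Delta z-\theta_2\Delta y}{r_2^+}.$$
Hence $|m^+-m|\le C\eta<c_*$, and we need only consider $m$ within $c_*$ of an endpoint of $[5/2,11/2]$. There $|\hat Z|\ge c_*/2$, while $|\hat Y|$ is bounded by an absolute constant. The factor $h^{-2}$ in (\ref{step}) gives $|\Delta z|>6|\Delta y|$ for $h$ small. So $\theta_1$ and $-\theta_2$ both move in the direction of $-\hat Z$, and $m$ moves away from that endpoint. This proves (i).

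\emph{Small gradients.} If $\|\nabla_xf_1\|<\mu$ at $\xi_k$, then $\|\nabla V\|<\nu^3/(\kappa\sqrt R)\le\eta^2\nu^3$. So $\|q_k\|\le\|\nabla V\|+\|\nabla U\|\le C\eta\nu$, and $\xi_k$ is settled. Since $\Phi$ does not depend on $y$ or $z$, (\ref{YZ}) gives $|\hat Y|+|\hat Z|\le C\eta$. Also, $vt_1t_2=\nu/\max\{r_1,r_2\}\le2\eta$. Therefore
$$|Y|+|Z|+vt_1t_2\le C_0h+C\sqrt\eta.$$
By Lemma \ref{poly}(iii) and compactness, $(t_1,t_2,m,v)$ is within $10^{-3}$ of $(0,1,5,1)$ when $h$ and then $\eta$ are small. It follows that $r=r_2$, $|r_2-\nu|\le0.002\nu$ and $\theta_2=-m$. So $-z=\ell\nu-mr_2$ is within $0.02\nu$ of $(\ell-5)\nu$. Together with (\ref{near}) and $\|\xi_{k+1}-\xi_k\|\le\eta^2\nu^3$, this proves (ii) for $\eta$ small.

We have imposed finitely many conditions on $h$ and $\eta$, and none of them depends on $\mu$ or $R$. So $R$ can be chosen last, as in (\ref{barrier}).
\end{proof}

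From now on, $h,\eta,R$ are fixed as in Lemma \ref{stage}. The last variable enters $\tf$ through
$$f_2(s)=(e_\mu(s)+B)^2+(s+(1-\chi)B)^2.$$
Put $L=2B/\sqrt\mu$ and $\Gamma(t)=\sqrt{1+t^2}-1-\chi t$. The function $\Gamma$ is strictly convex, and its minimizer is $t_*$. Since $|e_\mu'|\le2$ and $0\le e_\mu e_\mu''\le2$, we have, for all $t$,
\begin{equation}\label{f2a}
2\le f_2''(\sqrt\mu\,t)-L(1+t^2)^{-3/2}\le14.
\end{equation}
Moreover, as $\mu\to0$, uniformly for bounded $t$,
\begin{equation}\label{f2b}
f_2'(\sqrt\mu\,t)\to2B\Gamma'(t),\qquad \frac{f_2(\sqrt\mu\,t)-f_2(0)}{2B\sqrt\mu}\to\Gamma(t).
\end{equation}

\begin{theorem}\label{osc}
Let $\mu_0>0$ and $\rho,\delta,\sigma,\gamma\in(0,1)$ be arbitrary. Apply Algorithm 1 to the corresponding Example \ref{ex}, with $x_0$ in the open set
$$\mathcal O=\{(R\xi,s):\xi\in N_1(\mu_0/\sigma),\ s\in\R\}.$$
Then the last iterates of the even stages converge to $(0,R\one,0,0)$, and those of the odd stages converge to $(0,0,R\one,0)$. Both points are stationary, and neither is a local minimizer of $F$.
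\end{theorem}

\begin{proof}
Every stage is finite and ends with $\|g_k\|<\gamma\mu<\mu$. By Lemma \ref{stage}, its mirror image and induction, an even stage starts in $N_1(\mu/\sigma)$ and ends in $N_2(\mu)$. An odd stage starts in $N_2(\mu/\sigma)$ and ends in $N_1(\mu)$. As $\mu\to0$, the sets $N_2(\mu)$ and $N_1(\mu)$ shrink to $(0,\one,0)$ and $(0,0,\one)$.

By (\ref{f2b}), the minimizer of $f_2$ is $\sqrt\mu\,(t_*+o(1))$. In the last iteration $k$ of a stage, $|f_2'(s_k)|<\mu$. Since $f_2''\ge2$ and $\alpha_k\le1$, we get
\begin{equation}\label{send}
s_k=\sqrt\mu\,(t_*+o(1)),\qquad s_{k+1}=\sqrt\mu\,(t_*+o(1)).
\end{equation}
This proves the two limits, and they are stationary by Theorem \ref{conv}. At each of them, $u=0$, $w=0$ and one block $p^i$ vanishes. Decrease the coordinate $x_j=Rp^i_6$ from $0$ to $-t$. By (\ref{split}), $F$ changes by $4\bar b_jt+O(t^2)$. This is negative for small $t>0$, because $\beta_6<0$.
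\end{proof}

\noindent{\bf Remark.} Lemma \ref{stage} allows arbitrary step sizes in $(0,1]$. So the oscillation persists under any other rule for such steps and under any tighter test in Step 3, as long as every stage ends. It also persists if Step 3 tests the gradient at $x_{k+1}$. In particular, solving the smoothed problems more accurately by gradient steps does not remove it.

\section{A lower bound for the number of iterations}

In this section, we show that the same example attains the bound of Theorem \ref{upper}. In each stage, the iterates cover a fixed distance with gradients of order $\mu$. We shall see that, in sufficiently many stages, the variable $s$ keeps the Armijo step sizes at order $\sqrt\mu$ during this passage.

Fix a run as in Theorem \ref{osc}. The constants $c,C>0$ may now depend on the example, the parameters and $x_0$, but not on the stage. A \emph{late} stage is one whose index is sufficiently large. Let $G_k=\|\nabla_xf_1\|$ and $D_k=f_2'(s_k)$, both evaluated at $(x_k,\mu_k)$. Then $\|g_k\|^2=G_k^2+D_k^2$.

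By Lemma \ref{stage}, the $\xi$-components of all iterates and trial points of a stage lie in the convex set $\mathcal B$. There the Hessian of $f_1$ in $x$ has norm at most $20\kappa=(1-\delta)/2$. So, for $\alpha\in(0,1]$,
\begin{equation}\label{taylor}
\big|f_1(x_k-\alpha g_k)-f_1(x_k)+\alpha G_k^2\big|\le\frac{1-\delta}4\,\alpha G_k^2,
\end{equation}
and, for consecutive iterations of the same stage,
\begin{equation}\label{slow}
G_{k+1}\ge(1-\alpha_k/2)G_k\ge2^{-\alpha_k}G_k.
\end{equation}
Put $L_-=\rho^{1/8}L$, $L_+=\rho^{-1/8}L$ and $J=[-\bar t\sqrt\mu,\bar t\sqrt\mu]$.

\begin{lemma}\label{stiff}
In a late stage, $f_2''\le L_+$ on $\R$ and $f_2''\ge L_-$ on $J$. The interval $J$ contains the minimizer of $f_2$, and it contains $s_k$ and $s_{k+1}$ for every iteration $k$ of the stage. In the first iteration of the stage, $D_k\ge c$.
\end{lemma}

\begin{proof}
The bounds on $f_2''$ follow from (\ref{f2a}), since $(1+\bar t^2)^{-3/2}=\rho^{1/8}$ and $L\to\infty$. The minimizer is in $J$ because $0<t_*<\bar t$. By (\ref{send}), the stage starts with $s/\sqrt\mu=t_*/\sqrt\sigma+o(1)=\bar t/2+o(1)$. So the first value of $D_k$ tends to $2B\Gamma'(\bar t/2)>0$.

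On $\mathcal D$ and its mirror image, $u$ and $w$ are $O(\nu)$, and $e_\mu(x_j)\le\mu/(2x_j)=O(\mu^{2/3})$ for $j\le13$. Thus $f_1$ varies by $O(\mu^{2/3})$ there. Since $f_1+f_2$ does not increase during the stage, $f_2$ never exceeds its initial value by more than $O(\mu^{2/3})=o(\sqrt\mu)$. But $\Gamma(\bar t/2)<\Gamma(\bar t)<\Gamma(-\bar t)$. By (\ref{f2b}) and the convexity of $f_2$, the variable $s$ stays in $J$.
\end{proof}

The next lemma excludes early stopping caused by an accidentally small gradient.

\begin{lemma}\label{floor}
There is $c>0$ such that $\|g_k\|\ge c\mu_k$ for all $k$.
\end{lemma}

\begin{proof}
By Lemma \ref{stage}(ii), $G_k\ge\mu$ in the first iteration of every stage. By (\ref{slow}), $G_k$ never vanishes. So it is enough to consider late stages.

Put $c_1=\gamma\sqrt\delta/4$. Suppose that $G_k<c_1\mu$, and let $j<k$ be the last earlier iteration of the stage with $G_j\ge c_1\mu$. For $j<l<k$, the stage does not end at $l$. Hence $D_l^2\ge\gamma^2\mu^2/4$ and $2G_l^2\le\delta D_l^2/2$. Put $\Delta_l=f_2(s_l)-\min f_2$. Lemma \ref{stiff} gives $2L_-\Delta_l\le D_l^2\le2L_+\Delta_l$. By (\ref{armijo}) and (\ref{taylor}),
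$$\Delta_{l+1}\le\Delta_l-\delta\alpha_lD_l^2+2\alpha_lG_l^2\le\Delta_l-\frac\delta2\alpha_lD_l^2\le\exp(-\delta\alpha_lL_-)\Delta_l.$$
For these $l$, we also have $c\mu^{5/2}\le\Delta_l\le C$. Therefore $\sum_{j<l<k-1}\alpha_l\le C\sqrt\mu\ln(1/\mu)\le1$. So $\sum_{j\le l<k}\alpha_l\le3$, and (\ref{slow}) gives $G_k\ge c_1\mu/8$.
\end{proof}

Call a stage \emph{regular} if $\log_\rho L$ is at distance at least $1/4$ from the integers. This condition keeps every trial step size away from $1/L$.

\begin{lemma}\label{long}
There are infinitely many regular stages, and the gaps between their indices are bounded. Every late regular stage has at least $c\mu^{-3/2}$ iterations, and each of its iterations satisfies
\begin{equation}\label{nonres}
|f_2'(s_{k+1})|\ge(1-\rho^{1/8})|D_k|.
\end{equation}
\end{lemma}

\begin{proof}
In stage $i$, $\log_\rho L=\frac12-i\vartheta$ with $\vartheta=\frac12\log_\rho\sigma$. So the stage is regular exactly when $i\vartheta$ is within $1/4$ of an integer. By the pigeonhole principle, some $i_0\ge1$ has this property. Modulo $1$, the multiples of $i_0\vartheta$ either stay at $0$ or advance by a constant step of length at most $1/4$. So they return to $[-1/4,1/4]$ with bounded gaps.

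Consider a late regular stage. By Lemma \ref{stiff}, $f_2'(s_{k+1})=(1-\alpha_kL_k)D_k$ for some $L_k\in[L_-,L_+]$. Since $\alpha_k$ is an integer power of $\rho$, we have $|\log_\rho(\alpha_kL_k)|\ge1/8$. This gives (\ref{nonres}).

By symmetry, we may assume that the stage starts in $N_1(\mu/\sigma)$. Let $k''$ be its first iteration with $y\ge3/4$, and let $k'-1$ be the last earlier one with $y\le1/4$. One step changes $y$ by $O(\nu)$, so $y_{k'}\le1/2$. For $k'\le k<k''$, we have $r\ge1/4$. Lemma \ref{field} and (\ref{hess}) then give $\|\nabla U\|\le C\mu$. By (\ref{step}),
$$\sum_{k'\le k<k''}\alpha_k\ge c/\mu.$$
By (\ref{contract}) with $j=k'$, we have $G_k\le C\mu$ in this range as soon as $\sum_{k'\le l<k}\kappa\alpha_l\ge2\ln(1/\mu)$. Hence there is a set $\mathcal I\subset[k',k'')$ of iterations with
\begin{equation}\label{cross}
G_k\le C\mu\quad(k\in\mathcal I),\qquad \sum_{k\in\mathcal I}\alpha_k\ge c/\mu.
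\end{equation}

Next, we show that $|D_k|\ge c\mu$ for all iterations $k<k''$ of the stage. For these $k$, Lemma \ref{stage}(ii) gives $G_k\ge\mu$. Put $c_2=\rho\sqrt{1-\delta}/2$, and suppose that $|D_k|\le c_2\mu$. By (\ref{taylor}), a trial step of size $\alpha$ changes $\tf$ by at most
$$-\alpha\|g_k\|^2+\frac{1-\delta}4\alpha G_k^2+\frac12\alpha^2L_+D_k^2.$$
If $\alpha\le2/(\rho L_-)$, the last term is at most $\alpha\rho^{-2}c_2^2\mu^2\le(1-\delta)\alpha G_k^2/4$, so (\ref{armijo}) holds. Since $2/(\rho L_-)\le1$ in a late stage, the line search returns $\alpha_k\ge2/L_-$. Then $\alpha_kL_k\ge2$ and $|D_{k+1}|\ge|D_k|$. So $|D_k|$ cannot decrease while it is at most $c_2\mu$. It starts above $c_2\mu$ by Lemma \ref{stiff}. By (\ref{nonres}), it therefore stays at or above $(1-\rho^{1/8})c_2\mu$.

Finally, an accepted step does not increase $\tf$. By (\ref{taylor}) and Lemma \ref{stiff},
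$$0\ge-2\alpha_kG_k^2-\alpha_kD_k^2+\frac12\alpha_k^2L_-D_k^2.$$
For $k\in\mathcal I$, this gives $\alpha_kL_-\le2+4G_k^2/D_k^2\le C$, that is, $\alpha_k\le C\sqrt\mu$. By (\ref{cross}), $\mathcal I$ has at least $c\mu^{-3/2}$ elements.
\end{proof}

\begin{theorem}\label{lower}
Let $\mu_0>0$ and $\rho,\delta,\sigma,\gamma\in(0,1)$ be arbitrary. Apply Algorithm 1 to the corresponding Example \ref{ex}, with $x_0\in\mathcal O$. Then there are $c,C>0$ such that
$$c\,\varepsilon^{-3/2}\le T(\varepsilon)\le C\,\varepsilon^{-3/2}$$
for all sufficiently small $\varepsilon>0$. Moreover,
$$\limsup_{k\to\infty}\|\nabla_x\tf(x_{k+1},\mu_k)\|>0.$$
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}. Let $c_3$ be the constant of Lemma \ref{floor}, and take the last regular stage with $c_3\mu>\varepsilon$. The test $\|g_k\|\le\varepsilon$ fails throughout this stage and all earlier ones. Since regular stages have bounded gaps, $\mu\le C\varepsilon$. For small $\varepsilon$ the stage is late, and Lemma \ref{long} gives $T(\varepsilon)\ge c\,\varepsilon^{-3/2}$.

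For the last statement, let $k$ be the first iteration of a late regular stage. By (\ref{nonres}) and Lemma \ref{stiff}, $\|\nabla_x\tf(x_{k+1},\mu_k)\|\ge(1-\rho^{1/8})D_k\ge c$.
\end{proof}

\noindent{\bf Remark.} Theorem \ref{lower} covers the values $\rho=\delta=\sigma=\gamma=0.5$ and $\mu_0=0.01$ used in \cite{du}. Its last statement contradicts \cite[Theorem 4.1]{du} as stated. The argument given there concerns only the iterations at which $\mu$ is reduced, and along those iterations $\|g_k\|\to0$ does hold under Assumption \ref{ass}.

\section{Conclusions}

We have found two sharp limits of the smoothing gradient method for stochastic absolute value equations whose expected residual has bounded level sets. The condition $\lambda_{\min}(E[A^TA])>1$ guarantees convergence of the iterates, and it cannot be relaxed to $\lambda_{\min}(E[A^TA])\ge1$. Every fixed run needs $O(\varepsilon^{-3/2})$ iterations. This order is attained, and only by runs that do not converge. The lower bound concerns Algorithm 1, and the example depends on its parameters. The two limit points of the example have positive expected residual. We have not decided whether oscillation can also occur when $F(x_k)\to0$.

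\begin{thebibliography}{99}
\small

\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{abs} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods, Math. Program. 137 (2013), 91--129.

\bibitem{bc} W. Bian and X. Chen, Worst-case complexity of smoothing quadratic regularization methods for non-Lipschitzian optimization, SIAM J. Optim. 23 (2013), 1718--1741.

\bibitem{bw} A. B\"ohm and S. J. Wright, Variable smoothing for weakly convex composite functions, J. Optim. Theory Appl. 188 (2021), 628--649.

\bibitem{cgt} C. Cartis, N. I. M. Gould and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010), 2833--2852.

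\bibitem{chen} X. Chen, Smoothing methods for nonsmooth, nonconvex minimization, Math. Program. 134 (2012), 71--99.

\bibitem{cf} X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, Math. Oper. Res. 30 (2005), 1022--1038.

\bibitem{vdd} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

\bibitem{du} S. Du, J. Sun, S. Niu and L. Zhang, Stochastic absolute value equations, arXiv:2207.05918, 2022.

\bibitem{survey} M. Hlad\'ik, H. Moosaei, F. Hashemi, S. Ketabchi and P. M. Pardalos, An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319, 2024.

\bibitem{josz} C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, Math. Program. 202 (2023), 355--383.

\bibitem{kong} W. Kong, A mini-batch counterexample to last-iterate convergence in definable optimization, arXiv:2608.19074, 2026.

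\bibitem{kurdyka} K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998), 769--783.

\bibitem{mm} O. L. Mangasarian and R. R. Meyer, Absolute value equations, Linear Algebra Appl. 419 (2006), 359--367.

\bibitem{rz} R. R\'ios-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, Math. Oper. Res. 47 (2022), 3184--3206.

\bibitem{tao1} M. Tao, Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods, arXiv:2608.20859, 2026.

\bibitem{tao2} M. Tao, Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--{\L}ojasiewicz framework, arXiv:2609.28306, 2026.

\bibitem{xlp} J. Xu, G. Li and T. K. Pong, Kurdyka--{\L}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263, 2026.

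\bibitem{yomdin} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983), 495--515.

\bibitem{zc} C. Zhang and X. Chen, Smoothing projected gradient method and its application to stochastic linear complementarity problems, SIAM J. Optim. 20 (2009), 627--649.

\end{thebibliography}

\end{document}
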